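\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{An Exact Coercivity Criterion for Wong--Zakai Approximation of
Controlled Stochastic Evolution Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which coercivity conditions allow the one-dimensional Brownian motion in
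a stochastic evolution equation with jumps to be replaced by its polygonal
interpolation. The coefficients are deterministic, and the noise operator $B$
and its adjoint map $V$ to $H$ in a Gelfand triple. To each positive definite
condition given by finitely many quadratic forms in $(Bx,B^*x)$ we attach an
explicit integral $L$. If $L\ge1$, the approximations converge in mean square,
uniformly over sampled controls with values in a compact convex set. Here the
state argument of the lower-order Brownian coefficient is held fixed on each
step. The optimal values under an equality constraint in expectation also
converge, provided the constraint functional takes both signs. If $L<1$, the
condition is met by a linear equation with time-dependent operators whose
approximations diverge almost surely. For the coercivity term
$\kappa\max\{|Bx|^2,|B^*x|^2\}$, the threshold is $\kappa=1$ when the condition
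is imposed on the Stratonovich drift, and $\kappa=5/6$ when it is imposed on the
It\^o drift.
\end{abstract}

\section{Introduction}

Consider, in a Gelfand triple $V\subset H\subset V^*$, the controlled
stochastic evolution equation with jumps
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)={}&[\hat A(t)X(t)+\hat b(t,X(t),u(t))]\,dt
 +[B(t)X(t)+g(t,X(t),u(t))]\,dW(t)\\
&+\int_E\sigma(t,e,X(t-),u(t))\,\tilde\mu(de,dt),\\
X(0)={}&x_0,
\end{aligned}
\right.
\end{equation}
together with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tl(t,X(t),u(t))\,dt+\Phi(X(T))\Big]
\end{equation}
and the constraint
\begin{equation}\label{constraint}
G(u):=\E[\phi(X(T))]=0 .
\end{equation}
Let $h=T/N$ and $t_k=kh$, and let $W_h$ be the polygon through the points
$(t_k,W(t_k))$. The Wong--Zakai approximation \cite{WZ} that we study starts
from $x_0$ and solves, on $(t_k,t_{k+1}]$,
\begin{equation}\label{smooth}
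\begin{aligned}
dX_h(t)={}&[A(t)X_h(t)+b(t,X_h(t),u(t))]\,dt
 +[B(t)X_h(t)+g(t,X_h(t_k),u(t))]\dot W_h(t)\,dt\\
&+\int_E\sigma(t,e,X_h(t-),u(t))\,\tilde\mu(de,dt).
\end{aligned}
\end{equation}
The two drifts are related by
\begin{equation}\label{correction}
\hat A=A+\tfrac12B^2,\qquad \hat b=b+\tfrac12Bg .
\end{equation}
When $g$ does not depend on the state, \eqref{smooth} is the classical polygonal
approximation.

Meng, Shi and Tang \cite{MST} derived a maximum principle for
\eqref{state}--\eqref{constraint}. Their hypotheses have an unusual feature. If
$\mathsf A$ denotes the drift operator, and $\|\cdot\|$ and $|\cdot|$ the norms
of $V$ and $H$, they amount to
\begin{equation}\label{mst}
-\la\mathsf A(t)x,x\ra+\lambda|x|^2\ \ge\
\alpha\|x\|^2+\kappa\max\{|B(t)x|^2,|B^*(t)x|^2\}
\end{equation}
with $\kappa=1$. (The inequality for $B^*$ is in their Appendix, where we read
the norms as squared.) The It\^o theory needs only $\frac12|Bx|^2$ in place of
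the last term, and nothing about $B^*$. It is natural to ask what the surplus
provides. We show that it is exactly what is needed to replace $W$ by $W_h$
without changing the drift.

Wong--Zakai theorems with an unbounded noise operator usually rest on some
structure of that operator. In \cite{AT,BCF} it generates a group. The results
of \cite{G88,GS} are designed for first-order scalar differential operators,
which are skew-symmetric up to bounded terms. The rough path theory of
\cite{GHN} allows general operators of subcritical order. For nonlinear
equations, in some respects more general than ours, see \cite{TZ,KKM}, and for
the convergence of optimal costs see \cite{FGPT}. Brze\'zniak and Veraar
\cite{BV} showed that for a critical operator that is not skew-symmetric, the
parabolicity condition depends on the moment to be estimated. We know of no
earlier determination of the amount of coercivity that the Wong--Zakai theorem
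requires.

Our aim is to determine this amount for all conditions of the form
\[
-\la A(t)x,x\ra+\lambda|x|^2\ \ge\ \alpha\|x\|^2+\Theta(B(t)x,B^*(t)x),
\]
where $\Theta(p,r)$ is a positive definite maximum of finitely many forms
$c_1|p|^2+c_2(p,r)+c_3|r|^2$. Put
\begin{equation}\label{L}
m(s)=\max\{|p+sr|^2:\ p,r\in\R^2,\ \Theta(p,r)\le1\},\qquad
L(\Theta)=\int_0^1\frac{2\,ds}{m(s)} .
\end{equation}
We take deterministic coefficients, Lipschitz nonlinearities, a compact convex
control domain, and controls that are updated at the grid points. The results
are as follows.
\begin{itemize}
\item If $L(\Theta)\ge1$, then $X_h-X\to0$ in mean square, at the grid points
and in $L^2(0,T;V)$, uniformly in the control (Theorem \ref{thm:state}). The
operators need only be measurable in time. No commutation, skew-symmetry or
compact embedding is assumed. If $G$ takes both signs, the constrained optimal
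values converge (Theorem \ref{thm:value}).
\item If $L(\Theta)<1$, the condition holds for a linear equation with
time-dependent operators for which $|X_h(T)|\to\infty$ almost surely
(Theorem \ref{thm:converse}).
\item In particular, \eqref{mst} with $\mathsf A=A$ guarantees convergence if
and only if $\kappa\ge1$. With $\mathsf A=\hat A$, which is the case where the
limit is the equation of \cite{MST} itself, it does so if and only if
$\kappa\ge5/6$ (Corollary \ref{cor}).
\end{itemize}
Thus the approximations can diverge although the limit equation and all the
approximating equations are parabolic. We do not know whether the criterion
remains necessary for time-independent operators.

The main estimate is Lemma \ref{lem:core}. We expand one step of \eqref{smooth}
in Hermite polynomials of the Brownian increment, and give the $n$th
coefficient the weight $s(t)^{-n}$, where $s$ solves a scalar differential
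equation. The number $L(\Theta)$ is the time, in steps, that $s$ needs to cross
$[0,1]$. Chaos weights that are constant in time were used by Lototsky and
Rozovskii \cite{LR}. Differentiating a norm whose parameter moves is an idea
familiar from Ovsyannikov's method and from Gross \cite{Gross}. The mixing of
controls in Theorem \ref{thm:value} follows Pfeiffer \cite[Lemma 8]{Pf}.

Section 2 contains the notation and assumptions. Section 3 studies a single step
of the smoothed equation. Convergence is proved in Section 4, and necessity of
the criterion in Section 5. The standard facts that we use are collected in the
Appendix.

\section{Problem formulation}

Let $W$ be a one-dimensional Brownian motion. Let $\tilde\mu$ be an independent
compensated Poisson random measure with intensity $\nu(de)\,dt$ on a Borel set
$E\subset\R$, where $\nu(E)<\infty$. Their augmented natural filtration is
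$(\F_t)$. The real separable Hilbert spaces $V\subset H\subset V^*$ have norms
$\|\cdot\|\ge|\cdot|\ge\|\cdot\|_*$. We write $(\cdot,\cdot)$ for inner products
and $\la\cdot,\cdot\ra$ for the duality. The norm of $H_\nu=L^2(E,\nu;H)$ is
$|\cdot|_\nu$. The variables $t$ and $e$ are often omitted. The initial state
$x_0\in H$ is fixed.

We take $h\le1$ and put
\[
I_k=[t_k,t_{k+1}],\qquad \tau=\frac{t-t_k}{h}\ \text{ on }I_k,\qquad
\xi_k=\frac{W(t_{k+1})-W(t_k)}{\sqrt h}.
\]
Then $\xi_k$ is standard Gaussian and $\dot W_h=h^{-1/2}\xi_k$ inside $I_k$.
Positive constants $c,C$ do not depend on $h$, $k$, the control, or the starting
point of a step.

\begin{definition}
Let $U_{ad}$ be a nonempty compact convex subset of a Hilbert space. The set
$\cA$ of admissible controls consists of the predictable $U_{ad}$-valued
processes, with the metric of $L^2(dt\otimes d\mathbb P)$. The set
$\cA_h\subset\cA$ of sampled controls consists of those that equal an
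$\F_{t_k}$-measurable variable $u_k$ on each $(t_k,t_{k+1}]$.
\end{definition}

Only sampled controls are used in \eqref{smooth}. Some restriction of this kind
is needed, since a control that enters $g$ and depends on $\xi_k$ can create a
drift of order $h^{-1/2}$.

\begin{assumption}\label{ass}
All coefficients are deterministic.
\begin{enumerate}
\item[(i)] The maps $A:[0,T]\to\mathscr L(V,V^*)$ and
$B,B^*:[0,T]\to\mathscr L(V,H)$ are strongly measurable and bounded, and
$(Bx,y)=(x,B^*y)$ for $x,y\in V$.
\item[(ii)] The maps $b,g,\sigma$ from $[0,T]\times H\times U_{ad}$ to
$V^*,H,H_\nu$, respectively, are Borel. They are Lipschitz in $(x,v)$ uniformly
in $t$, and square integrable in $t$ for each $(x,v)$.
\item[(iii)] The function $l$ is Borel, $l(\cdot,0,v)$ is integrable, and
\[
|l(t,x,v)-l(t,x',v')|\le C(1+|x|+|x'|)(|x-x'|+|v-v'|).
\]
The functions $\Phi,\phi:H\to\R$ satisfy the same inequality without $v,v'$.
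\end{enumerate}
\end{assumption}

By (i), the formula $\la Bx,y\ra=(x,B^*y)$ extends $B$ to a bounded operator
from $H$ to $V^*$. This gives meaning to \eqref{correction}. We have
$\la B^2x,x\ra=(Bx,B^*x)$, and $\hat b$ has the properties required of $b$.

\begin{definition}
A \emph{gauge} is a function
\[
\Theta(p,r)=\max_{1\le j\le n}\big\{c_{1j}|p|^2+c_{2j}(p,r)+c_{3j}|r|^2\big\}
\]
that is positive on $(\R^2\times\R^2)\setminus\{0\}$. The same formula defines
it on $H\times H$. The pair $(A,B)$ is \emph{$\Theta$-coercive} if there are
$\alpha>0$ and $\lambda\ge0$ such that
\begin{equation}\label{coercive}
\Theta(B(t)x,B^*(t)x)\le q_t(x):=-\la A(t)x,x\ra+\lambda|x|^2-\alpha\|x\|^2,
\qquad t\in[0,T],\ x\in V .
\end{equation}
\end{definition}

The set $\{\Theta\le1\}$ is a compact neighbourhood of zero in $\R^2\times\R^2$.
Hence the function $m$ in \eqref{L} is positive and Lipschitz on $[0,1]$.

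Let $(A,B)$ be $\Theta$-coercive. For $y\in H$, $v\in U_{ad}$ and $\xi\in\R$,
consider on $I_k$ the equation
\begin{equation}\label{step}
dZ=\big[AZ+b(t,Z,v)+h^{-1/2}\xi\,(BZ+g(t,y,v))\big]dt
+\int_E\sigma(t,Z(t-),v)\,d\tilde\mu,\qquad Z(t_k)=y .
\end{equation}
Since $q_t\ge0$ and $|(Bx,x)|\le C\|x\||x|$, it has a unique solution by Lemma
\ref{A1}. We denote by $\E'$ the expectation with $\xi$ fixed. Under $\E$, the
parameter $\xi$ is always replaced by $\xi_k$.

Write $Z_k^{y,v}$ for the solution with $\xi=\xi_k$. Write $\hat Z_k^{y,v}$ for
the solution of \eqref{state} on $I_k$ that starts from $y$ and uses the constant
control $v$. Both are independent of $\F_{t_k}$, and for $u\in\cA_h$,
\[
X_h^u=Z_k^{X_h^u(t_k),u_k},\qquad X^u=\hat Z_k^{X^u(t_k),u_k}
\qquad\text{on }I_k .
\]
Section 3 shows that if $L(\Theta)\ge1$, then \eqref{state} is well posed and
$X_h^u$ is square integrable. Define $J_h$ and $G_h$ by \eqref{cost} and
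\eqref{constraint} with $X_h^u$ in place of $X$.

\begin{problem}
Find the gauges for which $\Theta$-coercivity implies $X_h^u-X^u\to0$. For these
gauges, compare the optimal values
\[
\mathcal V=\inf\{J(u):u\in\cA,\ G(u)=0\},\qquad
\mathcal V_h=\inf\{J_h(u):u\in\cA_h,\ G_h(u)=0\}.
\]
\end{problem}

\section{Smoothed state equation}

In this section and the next, Assumption \ref{ass} holds and $(A,B)$ is
$\Theta$-coercive with $L(\Theta)\ge1$.

The vectors $Bx$ and $B^*x$ lie in a plane, so \eqref{coercive} gives
$|Bx+sB^*x|^2\le m(s)q_t(x)$. We now replace $\alpha$ by $\alpha/2$ in the
definition of $q_t$. Since $q_t(x)\le C\|x\|^2$, there is then a
$\theta\in(0,1)$ such that
\begin{equation}\label{profile}
|Bx+sB^*x|^2\le\theta\,m(s)\,q_t(x),\qquad s\in[0,1],\ x\in V .
\end{equation}

\begin{lemma}\label{lem:basic}
For $x\in V$,
\begin{gather}
(Bx,x)^2\le\theta\,q_t(x)|x|^2,\label{pathwise}\\
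2\la\hat Ax,x\ra+|Bx|^2\le2\lambda|x|^2-2\alpha\|x\|^2 .\label{parabolic}
\end{gather}
In particular, \eqref{state} is well posed.
\end{lemma}

\begin{proof}
We have $\int_0^12(1+s)^{-2}ds=1\le L(\Theta)$, so $m(s)\le(1+s)^2$ for some
$s$. For this $s$, the identity $(1+s)(Bx,x)=(Bx+sB^*x,x)$ and \eqref{profile}
give \eqref{pathwise}.

Put $a_0=|Bx|^2$ and $a_1=(Bx,B^*x)$. Inequality \eqref{parabolic} says that
$a_0+a_1\le2q_t(x)$. We may assume $a_0+a_1>0$, and then $a_0>0$. By the
Cauchy--Schwarz inequality, $(a_0+sa_1)^2\le a_0m(s)q_t(x)$. Therefore
\[
1\le L(\Theta)\le\int_0^1\frac{2a_0q_t(x)}{(a_0+sa_1)^2}\,ds
=\frac{2q_t(x)}{a_0+a_1}.
\]
Well-posedness follows from Lemma \ref{A1}.
\end{proof}

The dissipation in one step will be measured by the norm
\[
K(z)=\min_{w\in V}\big(|z-w|^2+h\|w\|^2\big)^{1/2},\qquad z\in H .
\]
Its properties are listed in Lemma \ref{A2}.

\begin{lemma}\label{lem:core}
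Let $z\in H$, and let $Y(t;\xi)$ solve $Y'=AY+h^{-1/2}\xi BY$ on $I_k$ with
$Y(t_k)=z$. Then
\[
\E|Y(t_{k+1};\xi_k)|^2+cK(z)^2\le e^{2\lambda h}|z|^2 .
\]
\end{lemma}

\begin{proof}
Fix $M\ge1$ and consider the system
\[
y_n'=Ay_n+h^{-1/2}B\big(\sqrt n\,y_{n-1}+\sqrt{n+1}\,y_{n+1}\big),
\qquad 0\le n\le M,
\]
with $y_{-1}=y_{M+1}=0$ and initial value $(z,0,\dots,0)$. Its coupling matrix
is the Jacobi matrix of the Hermite polynomials. An orthogonal diagonalization
of this matrix splits the system into copies of the equation for $Y$. So the
system is well posed, and
\[
\sum_{n=0}^M|y_n(t)|^2=\int_\R|Y(t;\xi)|^2\,\mathsf G_M(d\xi),
\]
where $\mathsf G_M$ is the Gauss--Hermite quadrature measure with $M+1$ nodes.
Its moments up to order $2M+1$ are Gaussian, so $\mathsf G_M$ converges weakly
to the standard Gaussian law. The function $\xi\mapsto|Y(t_{k+1};\xi)|^2$ is
nonnegative, and it is continuous by the energy estimate. It is therefore enough
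to prove the lemma with $\sum_n|y_n(t_{k+1})|^2$ in place of the expectation,
and with $c$ independent of $M$.

Fix $\theta_1\in(\theta,1)$ and define $s=s(t)$ on $I_k$ by
\[
\int_{s(t)}^1\frac{2\,d\varsigma}{m(\varsigma)}=\theta_1(1-\tau).
\]
Since $\theta_1<L(\Theta)$, we have $0<s\le1$. Also $s(t_{k+1})=1$ and
$s'=\theta_1m(s)/(2h)$. The functions $w_n=s^{-n/2}y_n$ satisfy
\[
w_n'=Aw_n+(hs)^{-1/2}B\big(\sqrt n\,w_{n-1}+s\sqrt{n+1}\,w_{n+1}\big)
-\frac{\theta_1m(s)n}{4hs}\,w_n .
\]
Pair with $w_n$, sum over $n$, and use $(Bw_{n+1},w_n)=(B^*w_n,w_{n+1})$. This
gives
\[
\frac12\frac d{dt}\sum_{n=0}^M|w_n|^2
=\sum_{n=0}^M\la Aw_n,w_n\ra
+\sum_{n=1}^M\Big[\sqrt{\frac n{hs}}\,\big((B+sB^*)w_{n-1},w_n\big)
-\frac{\theta_1m(s)n}{4hs}|w_n|^2\Big].
\]
By \eqref{profile} and Young's inequality,
\[
\sqrt{\frac n{hs}}\,\big((B+sB^*)w_{n-1},w_n\big)
\le q_t(w_{n-1})+\frac{\theta m(s)n}{4hs}|w_n|^2 .
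\]
We also have $q_t(w_M)\ge0$, $w_0=y_0$ and $|w_1|\ge|y_1|$. Hence
\[
\frac12\frac d{dt}\sum_n|w_n|^2+\alpha\|y_0\|^2
+\frac{(\theta_1-\theta)\min m}{4h}|y_1|^2\le\lambda\sum_n|w_n|^2 .
\]
The sum $\sum_n|w_n|^2$ equals $|z|^2$ at $t_k$, and $w_n=y_n$ at $t_{k+1}$. Thus
\[
\sum_n|y_n(t_{k+1})|^2+c\int_{I_k}\big(\|y_0\|^2+h^{-1}|y_1|^2\big)dt
\le e^{2\lambda h}|z|^2 .
\]
Finally, $y_0'=Ay_0+h^{-1/2}By_1$, so
$\|y_0'\|_*^2\le C(\|y_0\|^2+h^{-1}|y_1|^2)$. By \eqref{trace}, the last integral
is at least $cK(z)^2$.
\end{proof}

The lemma contains the following inequality for real square matrices, which need
not commute. If $-(Ax,x)\ge\max\{|Bx|^2,|B^*x|^2\}$ for all $x$, and $\xi$ is
standard Gaussian, then
\[
\E\,\big|e^{A+\xi B}x\big|^2\le|x|^2 .
\]
To see this, apply the lemma to $A-\alpha I$ with $h=1$, $\lambda=0$ and
$m(s)=(1+s)^2$, and let $\alpha\to0$. Equality holds for scalars with $A=-B^2$.

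The remaining terms of the equation can be treated with $\xi$ fixed.

\begin{lemma}\label{lem:energy}
Let $D(t_k)$ be nonrandom and let $\varrho\ge0$. Suppose that
\[
\|f\|_*^2+|\psi|^2+|\chi|^2+|\zeta|_\nu^2\le C|D|^2+\Pi
\]
for a nonnegative process $\Pi$.
\begin{enumerate}
\item[(i)] Assume that $\chi=0$ and that, for each $\xi\in\R$,
\begin{gather*}
dD=[AD+h^{-1/2}\xi BD+f+h^{-1/2}\psi]\,dt+\int_E\zeta\,d\tilde\mu,\\
|D(t_k)|^2+\int_{I_k}e^{-\theta\xi^2\tau/2}\,\E'\Pi\,dt\le(1+\xi^4)\varrho .
\end{gather*}
Then $\sup_{t\in I_k}\E[(1+\xi_k^2)|D(t)|^2]+\E\int_{I_k}\|D\|^2dt\le C\varrho$.
\item[(ii)] Assume that
\begin{gather*}
dD=[\hat AD+f+h^{-1/2}\psi]\,dt+[BD+\chi]\,dW+\int_E\zeta\,d\tilde\mu,\\
|D(t_k)|^2+\E\int_{I_k}\Pi\,dt\le\varrho .
\end{gather*}
Then $\sup_{t\in I_k}\E|D(t)|^2+\E\int_{I_k}\|D\|^2dt\le C\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{pathwise},
\begin{equation}\label{young}
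2h^{-1/2}\xi(Bx,x)\le2q_t(x)+\frac{\theta\xi^2}{2h}|x|^2 .
\end{equation}
In case (i), It\^o's formula therefore gives
\[
\frac d{dt}\E'|D|^2+\alpha\E'\|D\|^2
\le\Big(\frac{\theta\xi^2}{2h}+\frac1h+C\Big)\E'|D|^2+C\,\E'\Pi .
\]
By Gronwall's inequality,
\[
\sup_{I_k}\E'|D|^2+\int_{I_k}\E'\|D\|^2dt\le Ce^{\theta\xi^2/2}(1+\xi^4)\varrho .
\]
Since $\theta<1$, the product of $e^{\theta\xi^2/2}$ with any polynomial has a
finite Gaussian integral. This proves (i). Part (ii) follows in the same way
from \eqref{parabolic}, without the factor involving $\xi$.
\end{proof}

For an $H$-valued random variable $d$ and a process $Z$ on $I_k$, define the
seminorms
\[
[d]^2=\E|d|^2+h^{-1}\|\E d\|_*^2,\qquad
N_k(Z)^2=\E\int_{I_k}\|Z\|^2dt+[Z(t_{k+1})-Z(t_k)]^2 .
\]

\begin{lemma}\label{lem:stable}
Let $y,y'\in H$, $z=y-y'$ and $v,v'\in U_{ad}$. Then
\begin{equation}\label{lip}
N_k\big(Z_k^{y,v}-Z_k^{y',v'}\big)^2
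+N_k\big(\hat Z_k^{y,v}-\hat Z_k^{y',v'}\big)^2
\le C\big(K(z)^2+h|v-v'|^2\big).
\end{equation}
Moreover, for every square integrable $H$-valued random variable $d$,
\begin{equation}\label{stable}
\E\big|Z_k^{y,v}(t_{k+1})-Z_k^{y',v}(t_{k+1})+d\big|^2+cK(z)^2
\le(1+Ch)|z|^2+C[d]^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta b,\Delta g,\Delta\sigma$ denote the differences of the coefficients
along the two solutions. In \eqref{step}, $\Delta g=g(t,y,v)-g(t,y',v')$ is
nonrandom.

Let $w$ attain the minimum defining $K(z)$, and put
$\varrho=K(z)^2+h|v-v'|^2$. The process $D=Z_k^{y,v}-Z_k^{y',v'}-w$ starts from
$z-w$. It has the form in Lemma \ref{lem:energy}(i) with
\[
f=Aw+\Delta b,\qquad \psi=\xi(Bw+\Delta g),\qquad \zeta=\Delta\sigma,
\]
and $\Pi=C(1+\xi^2)(\|w\|^2+|z|^2+|v-v'|^2)$. Since $h|z|^2\le2K(z)^2$, that
lemma applies with $C\varrho$ in place of $\varrho$. As $\E\xi_k=0$, the mean
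increment of $D$ is
\[
\E\int_{I_k}\big[A(D+w)+\Delta b+h^{-1/2}\xi_kBD\big]dt .
\]
Using $B\in\mathscr L(H,V^*)$, we see that its squared $V^*$-norm is at most
$Ch\varrho$. This bounds the first term in \eqref{lip}.

For the second term, put $D=\hat Z_k^{y,v}-\hat Z_k^{y',v'}-w$ and apply Lemma
\ref{lem:energy}(ii) with $f=\hat Aw+\Delta\hat b$, $\psi=0$,
$\chi=Bw+\Delta g$ and $\zeta=\Delta\sigma$. The mean increment is now
$\E\int_{I_k}[\hat A(D+w)+\Delta\hat b]\,dt$, and it satisfies the same bound.

To prove \eqref{stable}, write $Z_k^{y,v}-Z_k^{y',v}=Y+D$, with $Y$ as in Lemma
\ref{lem:core}. By \eqref{young}, $|Y(t)|^2\le Ce^{\theta\xi^2\tau/2}|z|^2$. The
process $D$ starts from zero and has the form in Lemma \ref{lem:energy}(i), with
\[
f=\Delta b,\qquad \psi=\xi\Delta g,\qquad \zeta=\Delta\sigma,\qquad
\Pi=C(|Y|^2+\xi^2|z|^2),\qquad \varrho=Ch|z|^2 .
\]
Its mean increment is $\E\int_{I_k}[AD+\Delta b+h^{-1/2}\xi_kBD]\,dt$. It follows
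that $[D(t_{k+1})]^2\le Ch|z|^2$.

Put $d_1=D(t_{k+1})+d$ and $Y_1=Y(t_{k+1})$. By \eqref{lip} for the equation
with $b=g=\sigma=0$, we have $\E|Y_1-z|^2\le CK(z)^2$. By Lemma \ref{A2},
$|(z,\E d_1)|\le K(z)[d_1]$. Therefore
\begin{align*}
\E|Y_1+d_1|^2&=\E|Y_1|^2+2\E(Y_1-z,d_1)+2(z,\E d_1)+\E|d_1|^2\\
&\le\E|Y_1|^2+CK(z)[d_1]+[d_1]^2 .
\end{align*}
Lemma \ref{lem:core} and Young's inequality now give \eqref{stable}.
\end{proof}

\begin{lemma}\label{lem:consistent}
For fixed $y\in V$ and $v\in U_{ad}$,
\[
\lim_{h\to0}\ \sum_{k=0}^{N-1}N_k\big(Z_k^{y,v}-\hat Z_k^{y,v}\big)^2=0 .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_k^{y,v}$ and $\hat Z=\hat Z_k^{y,v}$, and put
\[
a=Ay+b(t,y,v),\qquad \gamma=By+g(t,y,v),\qquad \sigma_0=\sigma(t,y,v),\qquad
\hat a=a+\tfrac12B\gamma .
\]
These are deterministic square integrable functions of $t$. Let
$R=R_{\sqrt h}$ be the smoothing operator of the Appendix, and let a bar denote
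the average over $I_k$. Define
\begin{align*}
\eps_k=\int_{I_k}\Big\{&\|(1-R)a\|_*^2+\|(1-R)\hat a\|_*^2
+\|B\gamma-\overline{B\gamma}\|_*^2+|\gamma-R\bar\gamma|^2\\
&+|(1-R)\sigma_0|_\nu^2
+\sqrt h\,\big(\|a\|_*^2+|\gamma|^2+|\sigma_0|_\nu^2\big)\Big\}\,dt .
\end{align*}
Both $R$ and the averaging operators are contractions that converge strongly to
the identity. Hence $\sum_k\eps_k\to0$, and it suffices to show that
$N_k(Z-\hat Z)^2\le C\eps_k$.

Set
\[
M(t)=\sqrt h\,\tau\xi\,R\bar\gamma+\int_{t_k}^t\!\int_ER\sigma_0\,d\tilde\mu,
\qquad
\hat M(t)=(W(t)-W(t_k))R\bar\gamma+\int_{t_k}^t\!\int_ER\sigma_0\,d\tilde\mu .
\]
By \eqref{resolvent},
\[
\int_{I_k}\E'\|M\|^2dt\le(1+\xi^2)\eps_k,\qquad
\E\int_{I_k}\|\hat M\|^2dt\le\eps_k,\qquad
\int_{I_k}h\big(|Ra|^2+|R\hat a|^2\big)dt\le C\eps_k .
\]
Let $\Delta$ now denote the difference between a coefficient along the solution
and its value at $y$. The process $D=Z-y-M$ has the form in Lemma
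\ref{lem:energy}(i), with
\[
f=(1-R)a+AM+\Delta b,\quad
\psi=\sqrt h\,Ra+\xi(\gamma-R\bar\gamma+BM),\quad
\zeta=(1-R)\sigma_0+\Delta\sigma .
\]
The process $\hat D=\hat Z-y-\hat M$ has the form in part (ii), with
\[
f=(1-R)\hat a+\hat A\hat M+\Delta\hat b,\qquad \psi=\sqrt h\,R\hat a,\qquad
\chi=\gamma-R\bar\gamma+B\hat M+\Delta g,
\]
and the same expression for $\zeta$. In both cases we may take
$\varrho=C\eps_k$. Since $M(t_{k+1})=\hat M(t_{k+1})$ for $\xi=\xi_k$, we obtain
\[
\E\int_{I_k}\|Z-\hat Z\|^2dt+\E|Z(t_{k+1})-\hat Z(t_{k+1})|^2\le C\eps_k .
\]

It remains to compare the means. Write $\approx$ for equality up to a term of
$V^*$-norm at most $C\sqrt{h\eps_k}$. The bounds on $\hat D$ and $\hat M$ give
$\E\hat Z(t_{k+1})-y\approx\int_{I_k}\hat a\,dt$. Since
$h^{-1/2}\E[\xi_kM(t)]=\tau R\bar\gamma$, we also have
\begin{align*}
\E Z(t_{k+1})-y
&=\E\int_{I_k}\big[a+A(D+M)+\Delta b+h^{-1/2}\xi_kB(D+M)\big]dt\\
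&\approx\int_{I_k}(a+\tau BR\bar\gamma)\,dt
\approx\int_{I_k}(a+\tau B\gamma)\,dt\\
&=\int_{I_k}\hat a\,dt
+\int_{I_k}(\tau-\tfrac12)(B\gamma-\overline{B\gamma})\,dt
\approx\int_{I_k}\hat a\,dt .\qedhere
\end{align*}
\end{proof}

\section{Convergence of states and optimal values}

Lemma \ref{lem:consistent} concerns one starting point at a time. We first show
that finitely many starting points serve for all controls.

\begin{lemma}\label{lem:compact}
For every $\eps>0$ there is a finite set $S\subset V$ such that
\[
\limsup_{h\to0}\ \sup_{u\in\cA}\ \sum_{k=0}^{N-1}
\E\min_{y\in S}K(X^u(t_k)-y)^2\le\eps .
\]
\end{lemma}

\begin{proof}
Call a family $(Z^u)_{u\in\cA}$ of Hilbert-valued predictable processes
\emph{almost finite} if
\[
\inf_{S\text{ finite}}\ \sup_u\ \E\int_0^T\operatorname{dist}(Z^u(t),S)^2dt=0 .
\]
Here processes that agree $dt\otimes d\mathbb P$-almost everywhere are
identified. Sums of almost finite families are almost finite, and so are
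$L^2$-limits that are uniform in $u$. A family with bounded fourth moments in a
fixed finite-dimensional space is almost finite.

The property also passes from $Z^u$ to $f(t,Z^u(t),u(t))$ when $f$ is
deterministic, uniformly Lipschitz in its last two arguments and square
integrable in $t$. Indeed, $U_{ad}$ is compact, so $(Z^u,u)$ can be approximated
uniformly in $u$ by processes with values in one finite set. The finitely many
functions $f(\cdot,y,v)$ that then occur can be approximated by simple functions.

\emph{Step 1.} Let $f^u,\gamma^u,\zeta^u$ be almost finite in $V^*,H,H_\nu$. We
claim that the solutions of
\[
dZ^u=[\hat AZ^u+f^u]\,dt+\gamma^udW+\int_E\zeta^u\,d\tilde\mu,\qquad Z^u(0)=x_0,
\]
are almost finite in $V$. The contribution of $x_0$ is a single function in
$L^2(0,T;V)$. By linearity, density and the energy estimate, it remains to treat
\[
Z^u(t)=\int_0^t\Gamma(t,r)y\;c^u(r)\,d\mathsf N(r).
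\]
Here $\Gamma$ is the evolution operator of $\hat A$, $y\in H$, and $c^u$ is real
and predictable with $|c^u|\le1$. The integrator $\mathsf N(r)$ is $r$, $W(r)$,
or $\int_0^r\int_E\varphi(e)\,d\tilde\mu$ with $\varphi$ bounded.

The kernel $1_{\{r\le t\}}\Gamma(t,r)y$ belongs to $L^2([0,T]^2;V)$. Replacing it
by a nearby simple kernel changes $Z^u$ little in $L^2(dt\otimes d\mathbb P;V)$,
uniformly in $u$. For a simple kernel, the integrals lie in a fixed
finite-dimensional space and have bounded fourth moments. This proves the claim.

\emph{Step 2.} Define $X^{(0)}=0$, and let $X^{(n+1)}$ start from $x_0$ and solve
\[
dX^{(n+1)}=[\hat AX^{(n+1)}+\hat b(X^{(n)},u)]\,dt
+[BX^{(n)}+g(X^{(n)},u)]\,dW+\int_E\sigma(X^{(n)}(t-),u)\,d\tilde\mu .
\]
By Step 1 and induction, each iterate is almost finite in $V$. Put
$D_n=X^{(n)}-X^u$. For $\beta>2\lambda$, It\^o's formula and \eqref{parabolic}
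give
\begin{multline*}
\E\int_0^Te^{-\beta t}\big[|BD_{n+1}|^2+\alpha\|D_{n+1}\|^2
+(\beta-2\lambda)|D_{n+1}|^2\big]dt\\
\le\E\int_0^Te^{-\beta t}\Big[|BD_n|^2+\frac\alpha2\|D_n\|^2+C|D_n|^2\Big]dt,
\end{multline*}
with $C$ independent of $\beta$. Since $|Bx|\le C\|x\|$, for large $\beta$ the
left side decreases geometrically in $n$, uniformly in $u$. Hence $(X^u)$ is
almost finite in $V$. Consequently the drifts $a^u=\hat AX^u+\hat b(X^u,u)$ are
almost finite in $V^*$.

\emph{Step 3.} Omit the index $u$. For $t\in I_k$ and $\delta>0$, write
\[
X(t_k)-y=(1-R_\delta)X(t_k)+R_\delta(X(t_k)-X(t))+(R_\delta-1)X(t)+(X(t)-y).
\]
For the first term, apply \eqref{trace} to
$t\mapsto(1-R_\delta)\E[X(t)\mid\F_{t_k}]$. For the other terms use
$K(z)^2\le h\|z\|^2$. Minimize over $y\in S$, average over $t\in I_k$, and sum
over $k$. This gives
\begin{align*}
\sum_k\E\min_{y\in S}K(X(t_k)-y)^2
\le{}&C\,\E\int_0^T\big[\|(1-R_\delta)X\|^2+\|(1-R_\delta)a\|_*^2
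+\operatorname{dist}_V(X,S)^2\big]dt\\
&+C\delta^{-2}\sum_k\int_{I_k}\E\|X(t)-X(t_k)\|_*^2\,dt .
\end{align*}
By Step 2, we can choose $S$ and $\delta$ so that the first term is at most
$\eps$ for all $u$. By \eqref{state} and the a priori bound of Lemma \ref{A1},
the second term is at most $C\delta^{-2}h$.
\end{proof}

\begin{theorem}\label{thm:state}
Let Assumption \ref{ass} hold, and let $(A,B)$ be $\Theta$-coercive for a gauge
with $L(\Theta)\ge1$. Then
\begin{equation}\label{convergence}
\lim_{h\to0}\ \sup_{u\in\cA_h}\Big\{\max_{0\le k\le N}\E|X_h^u(t_k)-X^u(t_k)|^2
+\E\int_0^T\|X_h^u-X^u\|^2dt\Big\}=0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\omega_k(y,v)=N_k(Z_k^{y,v}-\hat Z_k^{y,v})^2$. Given $\eps>0$, take $S$
from Lemma \ref{lem:compact} and a finite $\sqrt\eps$-net $U_0$ of $U_{ad}$. By
\eqref{lip},
\[
\omega_k(y,v)\le C\Big\{\min_{y'\in S}K(y-y')^2+h\eps
+\sum_{(y',v')\in S\times U_0}\omega_k(y',v')\Big\}.
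\]
Since $\eps$ is arbitrary, Lemmas \ref{lem:consistent} and \ref{lem:compact}
imply that
\[
\eta_h:=\sup_{u\in\cA_h}\sum_k\E\,\omega_k(X^u(t_k),u_k)\longrightarrow0 .
\]

Fix $u\in\cA_h$ and let $z_k=X_h^u(t_k)-X^u(t_k)$. Conditionally on $\F_{t_k}$,
apply \eqref{stable} with
\[
y=X_h^u(t_k),\qquad y'=X^u(t_k),\qquad v=u_k,\qquad
d=\big(Z_k^{y',v}-\hat Z_k^{y',v}\big)(t_{k+1}).
\]
We obtain
\[
\E|z_{k+1}|^2+c\,\E K(z_k)^2\le(1+Ch)\E|z_k|^2+C\,\E\,\omega_k(X^u(t_k),u_k).
\]
As $z_0=0$, the discrete Gronwall inequality gives
$\max_k\E|z_k|^2+\sum_{k<N}\E K(z_k)^2\le C\eta_h$. Finally, by \eqref{lip},
\[
\E\int_{I_k}\|X_h^u-X^u\|^2dt\le C\,\E\big[K(z_k)^2+\omega_k(X^u(t_k),u_k)\big].
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:value}
Under the hypotheses of Theorem \ref{thm:state}, suppose that
$G(u_-)<0<G(u_+)$ for some $u_\pm\in\cA$. Then the constraint $G=0$ can be met
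in $\cA$, the constraint $G_h=0$ can be met in $\cA_h$ for all small $h$, and
$\mathcal V_h\to\mathcal V$.
\end{theorem}

\begin{proof}
Put $F=(J,G)$ and $F_h=(J_h,G_h)$. By Lemma \ref{A1} and Assumption
\ref{ass}(iii), $F$ is bounded and Lipschitz on $\cA$. By \eqref{lip}, $F_h$ is
continuous on $\cA_h$. By Theorem \ref{thm:state},
\begin{equation}\label{uniform}
\sup_{\cA_h}|F_h-F|\to0 .
\end{equation}

\emph{Mixing.} Given $u,u'\in\cA$ and $\eps>0$, we construct a continuous path
$(u^p)_{0\le p\le1}$ in $\cA$ such that $u^0=u$ and
\begin{equation}\label{mix}
|F(u^p)-(1-p)F(u)-pF(u')|\le\eps,\qquad 0\le p\le1 .
\end{equation}
Write $F(u)=\E\,\Xi(u)$, where $\Xi(u)$ is the pair of random variables in
\eqref{cost} and \eqref{constraint}. Let $u'_\delta$ equal $u$ on $[0,\delta]$
and $u'$ afterwards. Let $\Omega_p$ be the event that $W(\delta)$ is below its
$p$-quantile. Put $u^p=u'_\delta$ on $\Omega_p$ and $u^p=u$ elsewhere. This path
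is continuous, and uniqueness for \eqref{state} gives
\[
F(u^p)-F(u)=\E\big[1_{\Omega_p}\,\E[\Xi(u'_\delta)-\Xi(u)\mid\F_\delta]\big].
\]
As $\delta\to0$, we have $\Xi(u'_\delta)\to\Xi(u')$ in $L^1$. By backward
martingale convergence and Blumenthal's zero--one law, the conditional
expectation tends in $L^1$ to $F(u')-F(u)$. So \eqref{mix} holds for small
$\delta$.

\emph{Lower bound.} Let $c_0=\min\{G(u_+),-G(u_-)\}$ and $C_0=\sup_\cA|J|$, and
take $\eps<c_0/3$. If $G(u)>0$, use the path from $u$ towards $u_-$. It contains
a zero of $G$, and \eqref{mix} shows that $c_0p\le G(u)+\eps$ there. At this
zero, $J(u^p)\le J(u)+2C_0p+\eps$. The case $G(u)<0$ is symmetric. Hence $G=0$
can be met, and letting $\eps\to0$ gives
\[
\mathcal V\le J(u)+\frac{2C_0}{c_0}|G(u)|,\qquad u\in\cA .
\]
Together with \eqref{uniform}, this shows that $\liminf\mathcal V_h\ge\mathcal V$.

\emph{Upper bound.} Let $G(u)=0$. Join the paths from $u$ towards $u_-$ and $u_+$
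into one path $(u^p)_{-1\le p\le1}$. Define
\[
(\mathsf P_hu)_k=\E\Big[\frac1h\int_{I_k}u\,dt\ \Big|\ \F_{t_k}\Big].
\]
By convexity, $\mathsf P_h$ maps $\cA$ into $\cA_h$. It is an orthogonal
projection on the square integrable predictable processes. It converges
strongly to the identity, and hence uniformly on the compact path. For small
$h$, it follows that
\[
\big|F_h(\mathsf P_hu^p)-(1-|p|)F(u)-|p|F(u_\pm)\big|\le2\eps,
\qquad 0\le\pm p\le1 .
\]
So $G_h(\mathsf P_hu^p)$ has opposite signs at $p=\pm3\eps/c_0$ and vanishes at
some point between them. Therefore $\mathcal V_h\le J(u)+6C_0\eps/c_0+2\eps$.
Since $u$ and $\eps$ are arbitrary, $\limsup\mathcal V_h\le\mathcal V$.
\end{proof}

\section{Necessity of the criterion}

The counterexample follows the case of equality in Lemma \ref{lem:core}. We
construct a system in $\R^3$ whose solution, started from one particular vector,
grows on average during one step. Tensor powers then supply a new copy of that
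vector at every step.

\begin{theorem}\label{thm:converse}
Let $\Theta$ be a gauge with $L(\Theta)<1$. There exist a Gelfand triple with
compact embedding, a time-dependent $\Theta$-coercive pair $(A,B)$ satisfying
Assumption \ref{ass}(i) with $A(t)$ symmetric, and $x_0\in V$, such that the
solutions of \eqref{smooth} with $b=g=\sigma=0$ satisfy
\[
\liminf_{h\to0}\ h\log|X_h(T)|>0\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Write $L=L(\Theta)$ and $n=\sqrt m$. Identify $\R^2$ with $\mathbb C$, so that
$(z,w)=\operatorname{Re}(z\bar w)$.

\emph{Step 1.} We construct bounded Borel functions $P,Q:[0,1]\to\mathbb C$ such
that
\begin{equation}\label{extremal}
\Theta(P(t),Q(t))\le1,\qquad \int_0^1(P+Q,\eta)\,dt=\frac1L,
\qquad\text{where }\eta(t)=\int_0^tP .
\end{equation}
The gauge is invariant under simultaneous rotation of its arguments. So for each
$s\in[0,1]$, the compact set
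\[
\{(p,r):\ \Theta(p,r)\le1,\ p+sr=n(s)\}
\]
is nonempty. Let $(p_s,r_s)$ be its lexicographic minimum, which is a Borel
function of $s$. For all $\varsigma\in[0,1]$ we have
$n(\varsigma)\ge\operatorname{Re}p_s+\varsigma\operatorname{Re}r_s$, with
equality at $\varsigma=s$. As $n$ is Lipschitz, it follows that for almost every
$s$,
\[
\operatorname{Re}r_s=n'(s),\qquad \operatorname{Re}p_s=n(s)-sn'(s).
\]

Let $s(t)$ solve $s'=\frac L2m(s)$ with $s(0)=0$. By the definition of $L$, this
is a $C^1$ diffeomorphism of $[0,1]$. Put
\[
\rho(t)=\frac{2s(t)}{L\,n(s(t))},\qquad
\varphi(t)=-\int_t^1\frac{\operatorname{Im}p_{s(t')}}{\rho(t')}\,dt'\quad(t>0),
\qquad\varphi(0)=0,
\]
and define $P=e^{i\varphi}p_{s(t)}$ and $Q=e^{i\varphi}r_{s(t)}$. We have
$\rho'=n(s)-sn'(s)=\operatorname{Re}p_{s(t)}$ almost everywhere, so
$(\rho e^{i\varphi})'=P$. Since $\rho(0)=0$, this gives $\eta=\rho e^{i\varphi}$.
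Consequently,
\begin{align*}
\int_0^1(P+Q,\eta)\,dt
&=\int_0^1\big(n+(1-s)n'\big)\,\frac{2s}{Ln}\cdot\frac{2\,ds}{Ln^2}\\
&=\frac2{L^2}\int_0^1\Big(\frac1{n^2}-\frac d{ds}\,\frac{s(1-s)}{n^2}\Big)ds
=\frac1L .
\end{align*}

\emph{Step 2.} For $x=(a,z)\in\R\oplus\mathbb C=\R^3$, define
\[
B_0(t)x=\big((Q(t),z),\,aP(t)\big),\qquad\text{so that}\qquad
B_0^*(t)x=\big((P(t),z),\,aQ(t)\big).
\]
Each form in the definition of $\Theta$ is additive over orthogonal
decompositions. Hence $\Theta(B_0x,B_0^*x)\le a^2+C_1|z|^2$ for some $C_1\ge0$.
Fix $\beta\in(1,1/L)$ and put $A_0(a,z)=-(\beta a,(\beta+C_1)z)$. Then
\begin{equation}\label{block}
\Theta(B_0x,B_0^*x)\le-(A_0x,x)-(\beta-1)|x|^2 .
\end{equation}

For $0<\eps\le1$ and $\xi\in\R$, let $y(t;\xi)=(a(t),z(t))$ solve
\[
y'=\eps^2A_0y+\eps\xi B_0(t)y,\qquad y(0)=\mathbf e:=(1,0).
\]
Then
\[
\eps^{-2}\log|y(1;\xi)|
=\int_0^1\frac{(A_0y,y)+\xi a\,(P+Q,z/\eps)}{|y|^2}\,dt .
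\]
For fixed $\xi$, we have $y\to\mathbf e$ and $z/\eps\to\xi\eta$ uniformly in $t$
as $\eps\to0$. By Gronwall's inequality, $|y|$, $|y|^{-1}$ and $|z|/\eps$ are all
at most $e^{C(1+|\xi|)}$. For standard Gaussian $\xi$, dominated convergence and
\eqref{extremal} therefore give
\[
\eps^{-2}\,\E\log|y(1;\xi)|\longrightarrow\frac1L-\beta>0 .
\]
Fix $\eps$ such that $\ell:=\E\log|y(1;\xi)|>0$. The variable $\log|y(1;\xi)|$
has moments of all orders.

\emph{Step 3.} Let
\[
H=\bigoplus_{N\ge1}H_N,\qquad H_N=(\R^3)^{\otimes N},\qquad
\|x\|^2=\sum_{N\ge1}N|x_N|^2,
\]
and let $V=\{x:\|x\|<\infty\}$. The embedding $V\subset H$ is compact. We define
$A(t)$ and $B(t)$ on each $H_N$ separately, using the grid with $h=T/N$. For
$t\in(t_k,t_{k+1}]$, and also for $t=0$ when $k=0$, they act only on the
$(k+1)$st tensor factor, as
\[
h^{-1}\eps^2A_0\qquad\text{and}\qquad h^{-1/2}\eps B_0(\tau),
\]
respectively. Assumption \ref{ass}(i) holds. At each time, the pair is an
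orthogonal sum of rescaled copies of $(A_0,B_0)$. So \eqref{block} gives
\eqref{coercive} with $\lambda=0$ and $\alpha=(\beta-1)\eps^2/T$.

Take $x_0=(N^{-2}\mathbf e^{\otimes N})_{N\ge1}\in V$. For $h=T/N$, the component
of $X_h(T)$ in $H_N$ is
\[
N^{-2}\,y(1;\xi_0)\otimes\dots\otimes y(1;\xi_{N-1}).
\]
Therefore
\[
\log|X_h(T)|\ge-2\log N+\sum_{k=0}^{N-1}\log|y(1;\xi_k)| .
\]
For each $N$, the summands are independent with mean $\ell$, and their common
law does not depend on $N$. By the fourth moment inequality, their sum is below
$N\ell/2$ with probability $O(N^{-2})$. The Borel--Cantelli lemma completes the
proof.
\end{proof}

Say that a coercivity condition \emph{guarantees convergence} if
\eqref{convergence} holds for every Gelfand triple and all data that satisfy the
condition and Assumption \ref{ass}.

\begin{corollary}\label{cor}
For a gauge $\Theta$, $\Theta$-coercivity guarantees convergence if and only if
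$L(\Theta)\ge1$. In particular, for $\kappa,\kappa_1,\kappa_2>0$ the following
hold.
\begin{enumerate}
\item[(a)] The gauge $\max\{\kappa_1|p|^2,\kappa_2|r|^2\}$ guarantees convergence
if and only if
\[
\frac1{\kappa_1}+\frac1{\sqrt{\kappa_1\kappa_2}}\le2 .
\]
For \eqref{mst} with $\mathsf A=A$, this means $\kappa\ge1$.
\item[(b)] Condition \eqref{mst} with $\mathsf A=\hat A$ guarantees convergence
if and only if $\kappa\ge5/6$.
\item[(c)] The gauge $\kappa_1|p|^2+\kappa_2|p+r|^2$ guarantees convergence if
and only if $\kappa_1\kappa_2\ge\pi^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement combines Theorems \ref{thm:state} and \ref{thm:converse}.

(a) Here $m(s)=(\kappa_1^{-1/2}+s\kappa_2^{-1/2})^2$, so
$L=2/(\kappa_1^{-1}+(\kappa_1\kappa_2)^{-1/2})$.

(b) The condition becomes stronger as $\kappa$ grows, so it suffices to consider
$\kappa>1/2$. By \eqref{correction}, it is then $\Theta$-coercivity for the gauge
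\[
\Theta(p,r)=\kappa\max\{|p|^2,|r|^2\}+\tfrac12(p,r).
\]
With $\omega=(p,r)/\max\{|p|^2,|r|^2\}\in[-1,1]$, we have
\[
\frac{|p+sr|^2}{\Theta(p,r)}\le\frac{1+s^2+2s\omega}{\kappa+\omega/2}.
\]
The right side is monotone in $\omega$, and equality holds for $r=\pm p$. Hence
\[
\frac2{m(s)}=\min\Big\{\frac{k_-^2}{(1-s)^2},\frac{k_+^2}{(1+s)^2}\Big\},
\qquad k_\pm=\sqrt{2\kappa\pm1}.
\]
The two expressions agree at $s=(k_+-k_-)/(k_++k_-)$. Integrating on either side
of this point gives
\[
L=\frac{k_-(k_+-k_-)}2+\frac{k_+k_-}2=\sqrt{4\kappa^2-1}-\kappa+\frac12 .
\]
This is at least $1$ exactly when $\kappa\ge5/6$.

(c) Since $p+sr=(1-s)p+s(p+r)$, we have $m(s)=(1-s)^2/\kappa_1+s^2/\kappa_2$.
The substitution $\varsigma=s/(1-s)$ gives $L=\pi\sqrt{\kappa_1\kappa_2}$.
\end{proof}

The weights $\kappa_1=\kappa_2=1$ of \cite{MST} give equality in (a), so neither
can be lowered on its own. Also, no value of $\kappa_1$ suffices for every
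$\kappa_2>0$. Part (c) contains the classical situation in which $A$ is coercive
and $B+B^*$ is bounded on $H$: take $\kappa_1$ small, and then $\kappa_2$ and
$\lambda$ large.

For $1/2<\kappa<5/6$ in (b), the It\^o equation in the counterexample is well
posed, and the failure extends to the constrained problem. Let $X$ be its
solution. Append a scalar state $\int_0^tu\,dt'$ with $U_{ad}=[0,1]$, and on the
enlarged space take $\phi(x)=|x|^2-\E|X(T)|^2-T^2/2$. Then $G(0)<0<G(1)$. By
Fatou's lemma, $\inf_{\cA_h}G_h\to\infty$. So the smoothed problem has no
feasible control for small $h$.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first lemma belongs to the standard variational theory; see \cite{GK,G82}.

\begin{lemma}\label{A1}
\begin{enumerate}
\item[(i)] Let $D\in L^2(dt\otimes d\mathbb P;V)$ satisfy
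$dD=f\,dt+\gamma\,dW+\int_E\zeta\,d\tilde\mu$ in $V^*$, with $D(0)\in H$.
Suppose that $f,\gamma,\zeta$ are predictable and square integrable, with values
in $V^*,H,H_\nu$. Then $D$ has a c\`adl\`ag version in $H$, and
\[
\E|D(t)|^2=|D(0)|^2+\E\int_0^t\big[2\la f,D\ra+|\gamma|^2+|\zeta|_\nu^2\big]dt' .
\]
\item[(ii)] Let Assumption \ref{ass}(i),(ii) hold, and suppose that
$2\la\hat Ax,x\ra+|Bx|^2\le C|x|^2-c\|x\|^2$ on $V$. Then \eqref{state} has a
unique solution for each $u\in\cA$. In the norm
$(\sup_t\E|X(t)|^2+\E\int_0^T\|X\|^2dt)^{1/2}$, this solution is bounded
uniformly in $u$ and is Lipschitz in $(x_0,u)$.
\end{enumerate}
\end{lemma}

Let $\Lambda$ be the self-adjoint operator in $H$ with quadratic form
$\|\cdot\|^2$, and let $R_\delta=(1+\delta\Lambda)^{-1}$. By the spectral
theorem, $R_\delta$ is a contraction on each of $V^*,H,V$, and it converges
strongly to the identity on each of them as $\delta\to0$. Moreover,
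\begin{equation}\label{resolvent}
|R_\delta x|\le\delta^{-1/2}\|x\|_*,\qquad
\|R_\delta x\|\le\delta^{-1/2}|x|,\qquad
\|R_\delta x\|\le\delta^{-1}\|x\|_* .
\end{equation}

The norm $K$ is a quadratic version of Peetre's $K$-functional, and
\eqref{trace} below is a scaled form of Lions' trace inequality.

\begin{lemma}\label{A2}
For $z,d\in H$ and $w\in V$,
\[
h|z|^2\le2K(z)^2,\qquad K(w)^2\le h\|w\|^2,\qquad
|(z,d)|\le K(z)\big(|d|^2+h^{-1}\|d\|_*^2\big)^{1/2}.
\]
If $y\in L^2(I_k;V)$ and $y'\in L^2(I_k;V^*)$, then
\begin{equation}\label{trace}
K(y(t_k))^2\le3\int_{I_k}\big(\|y\|^2+\|y'\|_*^2\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
The first three inequalities follow from the definition of $K$ and the
decomposition $z=(z-w)+w$.

For \eqref{trace}, put $a_0=\|y\|_{L^2(I_k;V)}$ and $a_1=\|y'\|_{L^2(I_k;V^*)}$.
Let $\bar y$ be the average of $y$, and let $\tilde y=y-\bar y$. Then
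$h\|\bar y\|^2\le a_0^2$, $\|\tilde y\|_{L^2(I_k;V)}\le a_0$ and
$\|\tilde y(t)\|_*\le\sqrt h\,a_1$. Since
$|\tilde y|^2\le\|\tilde y\|\,\|\tilde y\|_*$,
\[
|\tilde y(t_k)|^2\le\frac1h\int_{I_k}|\tilde y|^2dt
+2\int_{I_k}|\la y',\tilde y\ra|\,dt\le3a_0a_1 .
\]
Hence $K(y(t_k))^2\le3a_0a_1+a_0^2\le3(a_0^2+a_1^2)$.
\end{proof}

\end{document}
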